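# Reinforcement Learning Control with Ultimate Boundedness Guarantee from a Realizable but Unknown Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov-based actor-critic methods learn a controller together with its Lyapunov function. This paper asks when the existence of a valid pair in the two function classes suffices for learning to stabilize an unknown Markov decision process along one trajectory. The classes are finite and contain a pair that satisfies the Lyapunov inequality at every state. The effective number of actions is finite. The critics are either bounded or comparable to a constraint function with bounded one-step growth.

Under these assumptions, a model-free learner is constructed that almost surely stays in the safe set after finitely many steps. Its expected number of unsafe instants is logarithmic in the sizes of the classes and polynomial in the Lyapunov constants. It is linear in the effective number of actions and in the *isolation number*, a parameter of the critic class alone. No reset, ergodicity, coverage or initial safe controller is needed. When critics may serve as terminal costs of a known planner, a polynomial isolation number is also necessary for polynomial learning. A minimum of $d$ known functions with unknown offsets has isolation number at most $d$. For bounded smooth Lyapunov functions of $n$ bounded features, the optimal exponent of the inverse decrease margin lies between $n/2+1$ and $n/2+3$.

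## 1 Introduction

Reinforcement learning (RL) can find controllers for nonlinear stochastic systems without a model, but it seldom comes with a stability guarantee. Han et al. [1] proposed to train a Lyapunov critic next to the actor and to enforce an energy decreasing condition on average over the data. Their aim was uniformly ultimate boundedness (UUB), both during learning and at convergence. Their theorem concerns a controller that already satisfies the averaged condition, and a finite-sample test of this kind is developed in [2].

The question behind this approach is whether learning a Lyapunov function makes stabilization tractable. Suppose that the actor class contains a stabilizing controller and the critic class contains its Lyapunov function. How often must a learner be unsafe before it stays safe forever?

Existing guarantees use further information. The method of [3] starts from a safe controller and a statistical model. The bounds of [4] require a known Lyapunov function, a known stabilizing controller and a simulator. Expert demonstrations are used in [5], a simulator in [6], and a model class with persistent excitation in [8]. Switching control [7] needs no model, but may have to try every destabilizing candidate. For an actor with quantized weights, the number of candidates is exponential in the number of weights.

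In RL theory, the assumption that the classes contain the right functions is called realizability. It is insufficient in general [9], even for linear value functions [10]. Positive results therefore usually restrict how the classes interact with the dynamics [11,12]. Exceptions include deterministic systems [13], state aggregation and Lipschitz value functions [14,17], simultaneously linear optimal state and action values [15], and linear values with a simulator and few actions [16]. These results use the Bellman *equation*, whereas a Lyapunov function satisfies only an inequality.

This paper studies the question through one parameter. The isolation number of a critic class is the largest number of critics such that each is, at some state, lower than all the others by a given margin. The results assume a finite actor class, a finite effective number of actions, and a Lyapunov inequality that holds at every state for one unknown pair.

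- For every finite critic class, a learner achieves almost-sure ultimate boundedness. Its expected number of unsafe instants is linear in the isolation number and logarithmic in the class sizes (Theorem 1). The critics must be bounded, or satisfy the two-sided bound of [1] with bounded one-step growth. For bounded critics and costs, a variant approaches the best average cost that the classes certify (Theorem 2).
- For every finite class of bounded critics there is a converse, provided that the critics may be composed with a known planner. In that setting, the isolation number characterizes polynomial learnability (Theorem 3 and Corollary 1).
- If a bounded Lyapunov function is a minimum of $d$ known functions with unknown offsets, a temporal-difference actor-critic has cost nearly linear in $d$ (Theorem 4).
- For a bounded smooth Lyapunov function of $n$ bounded features, the cost grows with exponent $n/2+O(1)$ in the inverse decrease margin, whatever the dynamics. Quadratic functions already force this exponent (Theorem 5).

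To our knowledge, Theorem 1 is the first such bound for general critic classes and stochastic dynamics whose complexity parameter does not involve the dynamics.

Several ingredients are borrowed. The isolation number is a one-sided relative of the star number [18,19]. Lemma 2 is a weighted Turán argument of the kind used for feedback graphs [20]. The weight updates adapt [21,22], the rule in the safe set is a halving rule [23], and the bias toward low cost in Theorem 2 follows [28]. The critic update in Section 4 resembles delayed Q-learning [24]. Lemma 6 is a standard estimate from max-plus approximation [25,26]. The main new step is a layering of the critics that lets the learner change its Lyapunov function at every instant at almost no cost.

Section 2 formulates the problem, and Section 3 gives the general results. Section 4 treats critics of minimum type, Section 5 treats smooth Lyapunov functions, and Section 6 concludes.

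## 2 Preliminaries

The system is a Markov decision process (MDP) with standard Borel state and action spaces $\mathcal S,\mathcal A$ and an unknown kernel $P(\mathrm ds'|s,a)$. A controller $\pi(a|s)$ is a density with respect to a fixed $\sigma$-finite measure $\mathrm da$. We write $P_\pi f(s)$ for the mean of $f(s')$ when $a\sim\pi(\cdot|s)$.

A *learner* chooses each action from the observed history, possibly at random, along a single trajectory $s_1,a_1,s_2,\dots$. It knows the function classes and the constants in the assumptions. All functions are measurable, and $C_0$ denotes an absolute constant.

### 2.1 Uniformly Ultimate Boundedness Stability

Let $c:\mathcal S\to[0,\infty)$ be a known constraint function and let $\eta>0$. As in [1], the edge set is $\Delta=\{s:c(s)\ge\eta\}$ and the inner set is $\mathcal B=\mathcal S\setminus\Delta$. Put

$$\mathcal N_T=\sum_{t=1}^T\mathbf 1_\Delta(s_t),\qquad \mathcal N=\lim_{T\to\infty}\mathcal N_T .$$

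**Definition 1.** The closed loop is *almost surely ultimately bounded* if $\mathcal N<\infty$ with probability one. Its *cost* is $\mathbb E\mathcal N$.

Thus $c(s_t)<\eta$ for all sufficiently large $t$, and the cost counts every unsafe instant, including those spent learning. Our bounds are uniform over initial states with $c(s_1)\le b$, for each $b$. Unlike in [1], the settling time is random. Under a Lyapunov inequality in the mean, it can have unbounded support even when the model is known.

### 2.2 Actors and Critics

The actor class $\Pi$ is a finite set of controllers. Its *effective number of actions* is

$$A=\sup_s\int\bar\pi(a|s)\,\mathrm da,\qquad \bar\pi(a|s)=\max_{\pi\in\Pi}\pi(a|s).$$

We assume throughout that $A<\infty$. One always has $A\ge1$, and $A\le|\mathcal A|$ for a finite action set.

**Definition 2.** Let $\mathcal V$ be a class of real functions and let $\varepsilon\ge0$. Members $V_1,\dots,V_m$ are *$\varepsilon$-isolated* if there are points $s_1,\dots,s_m$ with

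$$V_i(s_j)>V_j(s_j)+\varepsilon\qquad\text{for all }i\ne j. \tag{1}$$

The *isolation number* $\iota_\varepsilon(\mathcal V)\ge1$ is the supremum of such $m$.

## 3 Theoretical Results

Two settings are considered. In the first, the critics are bounded.

**Assumption 1.** The functions in the finite class $\mathcal V$ take values in $[0,H]$ and vanish on $\mathcal B$. For some $\alpha\in(0,H]$, an unknown pair $(\pi^*,V^*)\in\Pi\times\mathcal V$ satisfies

$$P_{\pi^*}V^*(s)\le V^*(s)-\alpha\mathbf 1_\Delta(s)\qquad\text{for all }s. \tag{2}$$

In the second, wrong actions may drive the state away without bound.

**Assumption 2.** There are constants $0<\alpha_1,\alpha_3\le\alpha_2$ and $G\ge1$ with the following properties. Every $L$ in the finite class $\mathcal L$ satisfies $\alpha_1c\le L\le\alpha_2c$. Under every action, $c(s')\le G\max\{c(s),\eta\}$ almost surely. An unknown pair $(\pi^*,L^*)\in\Pi\times\mathcal L$ satisfies

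$$P_{\pi^*}(L^*\mathbf 1_\Delta)(s)\le\big(L^*(s)-\alpha_3c(s)\big)\mathbf 1_\Delta(s)\qquad\text{for all }s. \tag{3}$$

Condition (3) is the statewise form of the averaged condition in [1]. Some strengthening of the averaged form is needed for learning. An average along the trajectories of $\pi^*$ says nothing about the states reached after a wrong action, and those could be absorbing and unsafe.

**Theorem 1.** For each setting there is a learner with the following guarantee, for every admissible MDP and every initial state.

(i) Under Assumption 1,

$$\mathbb E\mathcal N\le C_0\,\iota_{\alpha/6}(\mathcal V)\,A\,(H/\alpha)^4\log(2|\Pi||\mathcal V|).$$

(ii) Under Assumption 2, put $\alpha=\alpha_3/\alpha_2$ and $\Lambda=2+\log(G\alpha_2/\alpha_1)$. Let $\log\mathcal L$ denote the class of functions $\log L$ on $\Delta$. Then

$$\mathbb E\mathcal N\le\frac2\alpha\log^+\frac{c(s_1)}\eta+C_0\,\iota_{\alpha/6}(\log\mathcal L)\,A\,(\Lambda/\alpha)^4\log(2|\Pi||\mathcal L|).$$

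In both cases the closed loop is almost surely ultimately bounded.

### 3.1 Construction of the Learner

**The inner set.** The learner keeps a set $\Pi'$ of surviving controllers, initially $\Pi$. At $s\in\mathcal B$, let $f(a)$ be the fraction of controllers in $\Pi'$ with $\pi(a|s)>0$. It draws $a$ from the density proportional to $\bar\pi(a|s)\mathbf 1\{f(a)\ge1/A\}$. If the next state lies in $\Delta$, it deletes from $\Pi'$ every controller with $\pi(a|s)>0$.

**Lemma 1.** If (2) holds with a nonnegative $V^*$ that vanishes on $\mathcal B$, or if Assumption 2 holds, then almost surely there are at most $A\log|\Pi|$ transitions from $\mathcal B$ to $\Delta$.

**Proof.** We have $\int f\bar\pi\,\mathrm da\ge1$ and $\int\bar\pi\,\mathrm da\le A$. Hence $\{f\ge1/A\}$ has positive $\bar\pi$-mass, and the rule is well defined.

On $\Delta$, one has $V^*\ge\alpha$ in the first case and $L^*\ge\alpha_1\eta$ in the second. Applied on $\mathcal B$, conditions (2) and (3) therefore give $P_{\pi^*}\mathbf 1_\Delta=0$. So $\pi^*$ is almost surely never deleted. Each exit multiplies $|\Pi'|$ by at most $1-1/A$, which gives the bound. $\square$

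**The edge set.** A *hypothesis* is a pair $k=(\pi_k,V_k)\in\Pi\times\mathcal V$. Let $K$ be the number of hypotheses. We use the following conditions, which will be verified in each setting.

- **(C1)** The critics are nonnegative, and $|V_k-V_l|\le H$ for all $k,l$.
- **(C2)** At each instant with $s_t\in\Delta$, the learner computes from $(s_t,a_t,s_{t+1})$ a residual $r_t(k)\in[-R,R]$ for every $k$. Let $\bar r_t(k)$ be its conditional mean when the action is drawn from $\pi_k$. For some fixed $k^*$, one always has $\bar r_t(k^*)\le0$.

Fix $0<\varepsilon\le\min\{H,R\}$, write $\iota=\iota_\varepsilon(\mathcal V)$, and set

$$N=\lceil H/\varepsilon\rceil,\qquad q=\frac1{4\iota N},\qquad\gamma=\frac{\varepsilon}{5NAR^2}. \tag{4}$$

Let $w$ be a positive probability vector on the hypotheses and let $C$ be a set of hypotheses. Call $k\in C$ *exposed in $C$* if, at some state $s$,

$$w\{l\in C:V_l(s)\le V_k(s)+\varepsilon\}<q. \tag{5}$$

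**Lemma 2.** The hypotheses exposed in $C$ have total weight at most $2\iota q$.

**Proof.** Let $E$ be the set of exposed hypotheses. For each $k\in E$, fix a state $s^k$ satisfying (5). For $k,l\in E$, write $k\to l$ if $V_l(s^k)\le V_k(s^k)+\varepsilon$. In particular, $k\to k$. For every nonempty $F\subseteq E$,

$$\sum_{l\in F}w(l)\,w\{k\in F:k\to l\}=\sum_{k\in F}w(k)\,w\{l\in F:k\to l\}<q\,w(F).$$

Hence some $l\in F$ has in-neighbours in $F$ of total weight less than $q$. Its out-neighbours also have weight less than $q$.

Start with $F=E$. Select such an $l$, remove all its neighbours, including $l$ itself, and repeat until $F$ is empty. Each step removes weight less than $2q$, so at least $w(E)/(2q)$ hypotheses are selected. No arc joins two of them, so their critics satisfy (1). Thus $w(E)/(2q)\le\iota$. $\square$

Let $C^0$ be the set of all hypotheses, and obtain $C^j$ from $C^{j-1}$ by removing its exposed members. Lemma 2 and (4) give $w(C^N)\ge1/2$. Define

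$$U_j(s)=\min_{k\in C^j}V_k(s),\qquad 0\le j\le N .$$

**Algorithm 1 (Layered Lyapunov Actor-Critic).** Start with uniform $w$. Group the instants with $s_t\in\Delta$ into consecutive rounds of $N$ instants. A visit to $\mathcal B$ only pauses the current round. In each round, do the following.

1. Compute $C^0,\dots,C^N$ from the current weights $w$.
2. Label the instants of the round $j=N,N-1,\dots,1$. At the instant $t$ with label $j$, put
$$D_t=\{k\in C^{j-1}:V_k(s_t)\le U_j(s_t)+\varepsilon\},\qquad p_t=w(\cdot\,|D_t).$$
Draw $k_t\sim p_t$ and $a_t\sim\pi_{k_t}(\cdot|s_t)$.
3. Let $b_t(a)=\sum_kp_t(k)\pi_k(a|s_t)$. For $k\in D_t$, put
$$\hat r_t(k)=\frac{\pi_k(a_t|s_t)}{b_t(a_t)}\big(r_t(k)+R\big)-R,\qquad \xi_t(k)=\frac q{w(D_t)}\hat r_t(k).$$
Both quantities are zero for $k\notin D_t$.
4. At the end of the round, multiply $w(k)$ by $\exp(-\gamma\sum_t\xi_t(k))$, with the sum over the round, and normalize.

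A hypothesis attaining $U_j(s_t)$ is not exposed in $C^{j-1}$. Therefore

$$w(D_t)\ge q. \tag{6}$$

### 3.2 Stability Analysis

The proof has two steps. First we show that changing the critic costs little. Then we show that an averaged Lyapunov inequality holds on the learner's own data.

Below, $\sum'$ runs over the instants $t\le T$ with $s_t\in\Delta$. Such an instant is an *entry* if $t=1$ or $s_{t-1}\in\mathcal B$.

**Lemma 3.** Under (C1), on every trajectory,

$$\sum\nolimits'\big(V_{k_t}(s_t)-V_{k_t}(s_{t+1})\big)\le2\varepsilon\mathcal N_T+\sum_{\text{entries }t\le T}\max_kV_k(s_t).$$

**Proof.** Suppose that $t$ and $t+1$ lie in the same round, with labels $j$ and $j-1$. Since $k_{t+1}\in D_{t+1}$ and $k_t\in C^{j-1}$,

$$V_{k_{t+1}}(s_{t+1})\le U_{j-1}(s_{t+1})+\varepsilon\le V_{k_t}(s_{t+1})+\varepsilon .$$

So a change of critic within a round raises the value by at most $\varepsilon$. A change between rounds raises it by at most $H$. There are at most $\mathcal N_T/N\le\varepsilon\mathcal N_T/H$ changes of the second kind. Telescope over each maximal interval spent in $\Delta$, and discard its nonnegative final value. $\square$

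**Lemma 4.** Under (C2),

$$\mathbb E\sum\nolimits' r_t(k_t)\le\varepsilon\,\mathbb E\mathcal N_T+\frac{\log K}{\gamma q}.$$

**Proof.** For the analysis, end the last round at time $T$. Let $X(k)$ be the sum of $\xi_t(k)$ over one round. By (6), $\xi_t\ge-R$, so $\gamma X\ge-\gamma NR\ge-1$.

Since $e^{-x}\le1-x+x^2$ for $x\ge-1$, the normalizing constant of that round is at most

$$\exp\big(-\gamma\langle w,X\rangle+\gamma^2\langle w,X^2\rangle\big).$$

The product of all normalizing constants is at least $K^{-1}\exp(-\gamma\sum'\xi_t(k^*))$. Within a round, $X^2\le N\sum_t\xi_t^2$. Writing $w_t$ for the weights in force at time $t$, we obtain

$$\sum\nolimits'\langle w_t,\xi_t\rangle\le\sum\nolimits'\xi_t(k^*)+\frac{\log K}\gamma+\gamma N\sum\nolimits'\langle w_t,\xi_t^2\rangle. \tag{7}$$

Let $\mathbb E_t$ denote expectation given the history up to $s_t$. The action has density $b_t$, which is positive wherever some $\pi_k$ with $k\in D_t$ is positive. Hence $\mathbb E_t\hat r_t(k)=\bar r_t(k)$ on $D_t$. It follows that

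$$\mathbb E_t\xi_t(k^*)\le0,\qquad\mathbb E_t\langle w_t,\xi_t\rangle=q\langle p_t,\bar r_t\rangle=q\,\mathbb E_t r_t(k_t). \tag{8}$$

Next, $(y-R)^2\le y^2+R^2$ for $y\ge0$, and $\sum_kp_t(k)\pi_k^2\le\bar\pi\,b_t$. With (6), these give

$$\mathbb E_t\langle w_t,\xi_t^2\rangle\le q\,\mathbb E_t\langle p_t,\hat r_t^2\rangle\le q(4AR^2+R^2)\le5qAR^2. \tag{9}$$

Take expectations in (7), divide by $q$, and use $5\gamma NAR^2=\varepsilon$. $\square$

**Proof of Theorem 1.** Suppose that (C1) and (C2) hold with residuals satisfying

$$r_t(k)\ge V_k(s_{t+1})-V_k(s_t)+\alpha. \tag{10}$$

Take $\varepsilon=\alpha/6$. Sum (10) at $k=k_t$ and apply Lemmas 3 and 4. The terms proportional to $\mathbb E\mathcal N_T$ leave the coefficient $\alpha-3\varepsilon=\alpha/2$. Letting $T\to\infty$ gives

$$\frac\alpha2\,\mathbb E\mathcal N\le\frac{20\,\iota AN^2R^2\log K}{\varepsilon}+\mathbb E\sum_{\text{entries}}\max_kV_k(s_t). \tag{11}$$

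By Lemma 1, at most $A\log|\Pi|$ entries occur after time $1$.

(i) Take equality in (10), with $R=2H$. Then (C1) holds, and (2) gives (C2). Each entry contributes at most $H$, and $N\le7H/\alpha$. The claim follows from (11).

(ii) Let $\omega(u)=u$ on $[0,1]$ and $\omega(u)=1+\log u$ for $u\ge1$. This function is concave. Replace each $L\in\mathcal L$ by

$$V=\omega\big(L\mathbf 1_\Delta/(\alpha_1\eta)\big).$$

Then $V=0$ on $\mathcal B$, and $V=1+\log(L/(\alpha_1\eta))$ on $\Delta$. So the new class has the isolation number of $\log\mathcal L$, and (C1) holds with $H=\Lambda$. Put

$$r_t(k)=\max\{V_k(s_{t+1})-V_k(s_t),-1\}+\alpha .$$

This satisfies (10), and the growth condition gives $|r_t(k)|\le R:=\Lambda$.

Let $k^*$ correspond to $(\pi^*,L^*)$, and put $y=L^*(s_{t+1})\mathbf 1_\Delta(s_{t+1})/L^*(s_t)\ge0$. Since $\omega'(u)=1/u$ for $u\ge1$, concavity gives $V_{k^*}(s_{t+1})-V_{k^*}(s_t)\le y-1$. Also $y-1\ge-1$, so $r_t(k^*)\le y-1+\alpha$. By (3), the mean of $y$ under $\pi^*$ is at most $1-\alpha$. This proves (C2).

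An entry at time $1$ contributes at most $\Lambda+\log^+(c(s_1)/\eta)$. Any later entry has $c(s_t)\le G\eta$ and contributes at most $\Lambda$. Substitution in (11) finishes the proof. $\square$

**Remark 1.** Algorithm 1 never tests the Lyapunov inequality at an individual state, and it need not visit any state twice. As in [1], it uses only averages of the residual. The layering provides two properties at once. Each transition tests hypotheses of total weight at least $q$, and the successive critics telescope almost as if they were a single Lyapunov function.

### 3.3 Average Cost

Persistent noise may make exact invariance of $\mathcal B$ impossible. One may also wish to optimize a return. Both cases lead to an observed stage cost $g(s,a)\in[0,1]$. Let $\mathcal V$ be a finite class with values in $[0,H]$, where $H\ge1$, and define

$$\lambda^*=\min_{(\pi,V)\in\Pi\times\mathcal V}\ \sup_s\big(\mathbb E_{a\sim\pi}g(s,a)+P_\pi V(s)-V(s)\big).$$

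This is the best average cost that the classes certify. It equals the optimal average cost if they contain a solution of the average-cost optimality equation together with a minimizing controller.

**Theorem 2.** For each $\varepsilon\in(0,1]$ there is a learner, not knowing $\lambda^*$, such that for every MDP and every $T$,

$$\mathbb E\sum_{t=1}^Tg(s_t,a_t)\le(\lambda^*+7\varepsilon)T+C_0\,\iota_\varepsilon(\mathcal V)\,A\,(H/\varepsilon)^4\log\frac{2|\Pi||\mathcal V|}\varepsilon .$$

**Proof.** Boundedness of the critics gives $\lambda^*\ge0$, and the case $\lambda^*>1$ is trivial. Enlarge each hypothesis by a level $\lambda_k\in\{\min(i\varepsilon,1):1\le i\le\lceil1/\varepsilon\rceil\}$, and let $K$ count the enlarged hypotheses. Use the residual

$$r_t(k)=V_k(s_{t+1})-V_k(s_t)+g(s_t,a_t)-\lambda_k,\qquad R=2H.$$

Then (C2) holds at all states for some $k^*$ with $\lambda_{k^*}\le\lambda^*+\varepsilon$. Run Algorithm 1 at every instant, with three changes.

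- At the start of a round, let $\bar\lambda$ be the least level with $w\{k:\lambda_k\le\bar\lambda\}\ge\varepsilon$, and take $C^0=\{k:\lambda_k\le\bar\lambda\}$.
- Take $q=\varepsilon/(4\iota N)$.
- Update the weights with $\xi_t(k)+q\lambda_k$ in place of $\xi_t(k)$.

Lemma 2 gives $w(C^N)\ge\varepsilon/2$. Thus (6) and Lemma 3 remain valid, with a single entry at time $1$. Inequality (7) holds for the new losses. By (9), their weighted second moment is at most $10qAR^2+2q^2\le12qAR^2$. Together with (8), this gives

$$\mathbb E\sum_{t\le T}\big(r_t(k_t)+\langle w_t,\lambda\rangle\big)\le(\lambda_{k^*}+3\varepsilon)T+\frac{\log K}{\gamma q}.$$

The choice of $\bar\lambda$ gives $\langle w_t,\lambda\rangle\ge(1-\varepsilon)\bar\lambda\ge\lambda_{k_t}-\varepsilon$. Finally,

$$g(s_t,a_t)=r_t(k_t)+\lambda_{k_t}+V_{k_t}(s_t)-V_{k_t}(s_{t+1}).$$

By Lemma 3, the critic differences sum to at most $2\varepsilon T+H$. Adding the bounds proves the claim. $\square$

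### 3.4 Necessity of the Isolation Number

A learned function is often used as the terminal cost of a known optimization problem, as in RL with model predictive control [27]. Let $\mathcal V$ be a class on a set $\mathcal X$. A *planner* is a function $\psi:\Delta\times\mathcal X\to[0,\infty]$ such that each $\psi(s,\cdot)$ is finite on a nonempty finite set. It induces the critics

$$V^\psi(s)=\min_x\big(\psi(s,x)+V(x)\big)\ \text{ on }\Delta,\qquad V^\psi=0\ \text{ on }\mathcal B.$$

Planning does not increase the isolation number:

$$\iota_\varepsilon(\mathcal V^\psi)\le\iota_\varepsilon(\mathcal V). \tag{12}$$

Indeed, suppose that the $V_j^\psi$ satisfy (1) at states $s_j\in\Delta$. If $x_j$ attains $V^\psi_j(s_j)$, then the $V_j$ satisfy (1) at the points $x_j$.

**Theorem 3.** Let $\mathcal V$ be a finite class with values in $[0,H]$. Let $\alpha>0$, and let $h,J\ge1$ and $A\ge2$ be integers with $\iota_{\alpha(h+J+1)}(\mathcal V)\ge2^h$. Then there are a finite state space, a set of $A$ actions, a planner with $\mathcal V^\psi$ bounded by $3H$, and an actor class with $|\Pi|\le2^hA^J$, with the following property. For every learner, some deterministic MDP satisfies Assumption 1 with the class $\mathcal V^\psi$ and margin $\alpha$, and has

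$$\mathbb E\mathcal N\ge2^hJA/8 .$$

**Proof.** Choose $V_j,x_j$, for $1\le j\le2^h$, that satisfy (1) with margin $\alpha(h+J+1)$.

*The systems.* The inner set is one absorbing state. The process starts at the root of a complete binary tree of height $h$. In the tree, the first action moves left and all other actions move right. Leaf $j$ is the first state of a chain $(j,0),\dots,(j,J)$.

A system is specified by an index $k$ and by words $\sigma_j\in\mathcal A^J$. At $(j,i)$ with $i<J$, the action $\sigma_j(i)$ advances along the chain, and every other action returns to the root. From $(j,J)$, every action leads to the inner set if $j=k$, and to the root otherwise.

*The critics.* Put $\rho(j,i)=J-i+1$, and put $\rho=J+1+e$ at a tree node of height $e$. Say that $j$ is *below* $s$ if chain $j$ contains $s$ or descends from it. Define

$$\psi(s,x_j)=H-V_j(x_j)+\alpha\rho(s)\qquad\text{for }j\text{ below }s,$$

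and $\psi=\infty$ elsewhere. Then

$$V_k^\psi(s)=H+\alpha\rho(s)+\min_{j\text{ below }s}\big(V_k(x_j)-V_j(x_j)\big). \tag{13}$$

The minimum is zero if $k$ is below $s$, and exceeds $\alpha(h+J+1)$ otherwise. Isolation forces $\alpha(h+J+1)<H$, so all induced critics are bounded by $3H$.

*The actors.* For $\sigma\in\mathcal A^J$, let $\pi_{k,\sigma}$ move in the tree toward a minimizer in (13). In every chain it plays $\sigma(i)$ at position $i<J$, and a fixed action at position $J$. These controllers form $\Pi$.

Under $\pi_{k,\sigma_k}$, each move down the tree or along a chain lowers $V_k^\psi$ by $\alpha$. A return to the root occurs only from a chain $j\neq k$. There the value exceeds $H+\alpha+\alpha(h+J+1)=V_k^\psi(\text{root})+\alpha$. The move to the inner set lowers the value by at least $\alpha$. Hence (2) holds.

*The cost.* Draw $k$ and all letters of all words independently and uniformly. We may assume that the cost averaged over this choice is finite.

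Until chain $k$ is completed, the run coincides with a run in the system where every chain ends at the root. The order in which that run first completes the chains is independent of $k$. So at least $2^h/2$ distinct chains are completed on average, and at least $2^hJ/2$ letters are found on average.

Call an instant a *trial* if the learner plays a new action at a chain position whose letter has not been found. Let $Z\le\mathcal N$ be the number of trials. Each of the first $\lfloor A/2\rfloor$ trials at a position succeeds with conditional probability at most $2/A$. At most $2Z/A$ positions receive more trials than that. Therefore $2^hJ/2\le4\,\mathbb EZ/A$. The bound holds on average, and hence for some system. $\square$

**Corollary 1.** Let $\mathcal V_1,\mathcal V_2,\dots$ be finite classes with values in $[0,1]$, with $\log|\mathcal V_n|$ bounded by a polynomial in $n$. The following are equivalent.

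(a) $\iota_\varepsilon(\mathcal V_n)$ is bounded by a polynomial in $n$ and $1/\varepsilon$.

(b) There is a polynomial $Q$ with the following property. For every $n$, margin $\alpha$, actor class $\Pi$ and planner with $\mathcal V_n^\psi$ bounded by $3$, some learner has $\mathbb E\mathcal N\le Q(n,1/\alpha,A,\log|\Pi|)$ on all MDPs that satisfy Assumption 1 with $\mathcal V_n^\psi$.

**Proof.** Theorem 1(i) and (12) show that (a) implies (b).

Conversely, suppose $\iota=\iota_\varepsilon(\mathcal V_n)\ge2$. Apply Theorem 3 with $h=\lfloor\log_2\iota\rfloor$, $J=1$, $A=2$ and $\alpha=\varepsilon/(h+2)$. The resulting cost is at least $\iota/8$. Since $h\le\log_2|\mathcal V_n|$, all arguments of $Q$ are polynomial in $n$ and $1/\varepsilon$. $\square$

**Remark 2.** With $J=h$, the lower bound is at least $2^hA\log|\Pi|/(16\log A)$. It has the same product form as Theorem 1, with isolation measured at a margin larger by a factor of order $h$. The planner is part of the construction. Necessity is not asserted for every class used without a planner.

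## 4 Reinforcement Learning with Critics of Minimum Type

### 4.1 Choosing a Lyapunov Critic

**Lemma 5.** Let $V_\theta(s)=\min_{1\le i\le d}f_i(s,\theta_i)$, where each $f_i$ is nondecreasing in the scalar $\theta_i$. Every class of such functions has $\iota_0\le d$.

**Proof.** Suppose that $V_{\theta^1},\dots,V_{\theta^m}$ satisfy (1) with $m>d$. Then two of them, indexed by $j$ and $l$, attain their minima at their own states with the same component $i$. Say $\theta^l_i\le\theta^j_i$. Then

$$V_{\theta^l}(s_j)\le f_i(s_j,\theta_i^l)\le f_i(s_j,\theta^j_i)=V_{\theta^j}(s_j),$$

which contradicts (1). $\square$

For example, take any $d$ positive Lyapunov candidates $L_i$ and the critics $L=\min_i\theta_iL_i$, with finitely many choices of each positive scaling. Lemma 5 applies to $\log L$. Under Assumption 2, Theorem 1(ii) is then polynomial in $d$, whatever the dimension of the state.

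### 4.2 A Temporal-Difference Actor-Critic

For additive offsets, the critics need not be enumerated. Given real functions $\phi_1,\dots,\phi_d$, let $V_\theta$ equal $\min_i(\phi_i+\theta_i)$ clipped to $[0,H]$ on $\Delta$, and let $V_\theta=0$ on $\mathcal B$. For $\delta\in(0,1)$ and $0<\alpha\le H$, set

$$B=\Big\lceil\frac{10dH}\alpha\Big\rceil,\quad\beta=\log|\Pi|+2\log\frac{2B}\delta,\quad m=\Big\lceil\frac{64AH^2\beta}{\alpha^2}\Big\rceil,\quad\gamma=\frac\alpha{8AH}.$$

**Algorithm 2 (Min-Plus Lyapunov Actor-Critic).** Start with $\theta=0$. Each component $i$ has an empty batch and uniform weights $v_i$ on $\Pi$. In $\mathcal B$, use the rule of Lemma 1. At $s_t\in\Delta$, do the following.

1. Choose $i$ minimizing $\phi_i(s_t)+\theta_i$. Draw $a_t$ from $b_t=\sum_\pi v_i(\pi)\pi(\cdot|s_t)$.
2. Add $z_t=V_\theta(s_{t+1})-V_\theta(s_t)$ to batch $i$. Put $y_t=(z_t+H)/(2H)$ and $\hat y_t(\pi)=y_t\pi(a_t|s_t)/b_t(a_t)$.
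3. Divide $v_i(\pi)$ by $1+\gamma\hat y_t(\pi)$ and normalize.
4. If batch $i$ now has $m$ entries, with mean $\bar z$, increase $\theta_i$ by $\max\{\bar z+\alpha/2,0\}$. Then empty the batch and reset $v_i$ to uniform.

Thus each component is tested with its own averaged energy decreasing condition $\bar z\le-\alpha/2$. Its offset is raised by the amount of the violation.

**Theorem 4.** Suppose that (2) holds for some $\pi^*\in\Pi$ and some $V^*:\mathcal S\to[0,H]$ that vanishes on $\mathcal B$. Suppose also that $V^*=\min_i(\phi_i+\theta^*_i)$ on $\Delta$, with $\theta^*\in[0,H]^d$. Then, with probability at least $1-\delta$, Algorithm 2 satisfies

$$\mathcal N\le\frac{9mdH}\alpha\le C_0\,dA\,(H/\alpha)^3\log\frac{2d|\Pi|H}{\alpha\delta}.$$

**Proof.** *Step 1: the actor.* Consider one batch. Put $e_t=\bar\pi(a_t|s_t)/b_t(a_t)$. Then $\hat y_t\le e_t$, $\mathbb E_te_t\le A$ and $\langle v_i,\hat y_t\rangle=y_t\in[0,1]$.

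For $x\ge0$ one has $1/(1+x)\le1-x+x\log(1+x)$. So the normalizing constant at time $t$ is at most $\exp(-\gamma y_t+\gamma\log(1+\gamma e_t))$. Comparing the product of these constants with the unnormalized weight of $\pi^*$ gives

$$\gamma\sum y_t\le\log|\Pi|+\sum\log(1+\gamma\hat y_t(\pi^*))+\gamma\sum\log(1+\gamma e_t),$$

where the sums run over the batch.

For nonnegative variables $X_t$, the product $\prod(1+\gamma X_t)e^{-\gamma\mathbb E_tX_t}$ is a nonnegative supermartingale with initial value one. By Ville's inequality, the probability that it ever exceeds $2B/\delta$ is at most $\delta/(2B)$. Apply this to $\hat y_t(\pi^*)$ and to $e_t$. Outside an event of probability $\delta/B$, the batch, if completed, satisfies

$$\sum y_t-\sum\mathbb E_t\hat y_t(\pi^*)\le\frac\beta\gamma+\gamma Am\le\frac{m\alpha}{4H}. \tag{14}$$

Call a completed batch *good* if (14) holds.

*Step 2: the critic.* We claim that $\theta\le\theta^*$ as long as all completed batches are good. This holds initially. While it holds, $V_\theta\le V^*$. At a state where component $i$ is chosen, $V_\theta(s)\ge\phi_i(s)+\theta_i$, and so

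$$P_{\pi^*}V_\theta(s)-V_\theta(s)\le V^*(s)-\alpha-\phi_i(s)-\theta_i\le\theta_i^*-\theta_i-\alpha .$$

The offset $\theta_i$ is constant during its own batch. Hence (14) gives $\bar z\le\theta^*_i-\theta_i-\alpha/2$, and the update preserves $\theta_i\le\theta_i^*$. In particular, all increases together amount to at most $dH$.

*Step 3: counting.* Suppose that all batches completed by time $T$ are good. A completed batch contributes to $\sum'(z_t+\alpha/2)$ at most $m$ times its increase. Unfinished batches contain at most $dm$ entries. Hence

$$\sum\nolimits'(z_t+\alpha/2)\le mdH+\tfrac32mdH .$$

By Lemma 1, there are at most $1+A\log|\Pi|\le m$ intervals spent in $\Delta$. An update raises $V_\theta$ nowhere by more than the increase of the offset. Telescoping therefore gives $\sum'z_t\ge-mH-dH$. It follows that $\mathcal N_T\le9mdH/\alpha$.

So, before any bad batch is completed, at most $9dH/\alpha$ batches are completed. Order the batches by their starting times. The first bad batch to be completed, if there is one, is then among the first $9dH/\alpha+d\le B$. By Step 1, this has probability at most $\delta$. $\square$

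## 5 Smooth and Quadratic Lyapunov Functions

This section addresses two questions. What can be guaranteed if the Lyapunov function is only known to be smooth? Does a critic with few parameters improve that guarantee?

Let $x(s)$ be a known feature map from $\Delta$ into the unit ball of $\mathbb R^n$, such as the rescaled state. Call $V$ *$M$-smooth* if it takes values in $[0,M]$, vanishes on $\mathcal B$, and has the following property. For each $s\in\Delta$ there is $p\in\mathbb R^n$ with $\|p\|\le M$ and

$$V(\tilde s)\le V(s)+p^\top\big(x(\tilde s)-x(s)\big)+\tfrac M2\|x(\tilde s)-x(s)\|^2\qquad\text{for all }\tilde s\in\Delta. \tag{15}$$

Condition (15) holds if $V=f\circ x$ on $\Delta$, where the gradient and Hessian of $f$ are bounded by $M$ on the ball.

**Lemma 6.** For $\varepsilon>0$ there are $d\le(1+3\sqrt{2M/\varepsilon})^n$ functions $\phi_i$ with the following property. For every $M$-smooth $V$, some $\theta\in[0,8M]^d$ satisfies

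$$V\le\min_i(\phi_i+\theta_i)\le V+\varepsilon\quad\text{on }\Delta.$$

Consequently, the class of all $M$-smooth functions has $\iota_\varepsilon\le d$.

**Proof.** Put $\rho=\sqrt{\varepsilon/(2M)}$. Take a $\rho$-net $u_1,\dots,u_d$ inside the ball of radius $3/2$, with $d\le(1+3/\rho)^n$. Define

$$\phi_i(s)=M\|x(s)-u_i\|^2-7M,\qquad\theta_i=\sup_{\Delta}(V-\phi_i)\in[0,8M].$$

The lower inequality is immediate.

Given $s$ and its vector $p$, choose $u_i$ within distance $\rho$ of $x(s)-p/(2M)$. For $v=x(\tilde s)-x(s)$, condition (15) gives

$$(V-\phi_i)(\tilde s)-(V-\phi_i)(s)\le2M\rho\|v\|-\tfrac M2\|v\|^2\le2M\rho^2=\varepsilon .$$

Hence $\phi_i(s)+\theta_i\le V(s)+\varepsilon$. Finally, $\varepsilon$-isolated functions have $0$-isolated approximations, so Lemma 5 gives the last claim. $\square$

**Theorem 5.** Let $0<\alpha\le M/2$.

(i) Suppose that (2) holds for some $\pi^*\in\Pi$ and some unknown $M$-smooth $V^*$. Then a learner achieves, with probability at least $1-\delta$,

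$$\mathcal N\le C_0\,7^nA\Big(\frac M\alpha\Big)^{n/2+3}\Big(\log\frac{|\Pi|}\delta+n\log\frac{7M}\alpha\Big).$$

(ii) There is a family of MDPs with $2n+1$ actions and a common actor class with $\log|\Pi|\le n\log(1+\sqrt{M/\alpha})$. Each member satisfies (2) with an $M$-smooth function that is quadratic on $\Delta$. For every learner, some member has

$$\mathbb E\mathcal N\ge\frac M{4\alpha}\Big(\frac M{2n\alpha}\Big)^{n/2}.$$

**Proof.** (i) Apply Lemma 6 with $\varepsilon=\alpha/2$, so that $d\le7^n(M/\alpha)^{n/2}$. Let $\tilde V$ be the approximation of $V^*$, extended by zero to $\mathcal B$. On $\Delta$,

$$P_{\pi^*}\tilde V\le P_{\pi^*}V^*+\alpha/2\le\tilde V-\alpha/2 .$$

On $\mathcal B$, one has $P_{\pi^*}\tilde V=0$ because $\pi^*$ does not leave $\mathcal B$. Apply Theorem 4 with $H=8M$ and margin $\alpha/2$.

(ii) Put $\rho=\sqrt{2\alpha/M}$ and $\ell=1+\lfloor1/(\rho\sqrt n)\rfloor$. Let $\Delta=\rho\{0,\dots,\ell-1\}^n$ and $x(s)=s$. This grid lies in the unit ball and has diameter at most one. The inner set is one absorbing state.

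The actions either stay in place or move one grid step along a coordinate. A move that would leave the grid has no effect. In the system indexed by $u\in\Delta$, each instant spent at $u$ leads instead to the inner set with probability $\zeta=2\alpha/M$.

Let $\pi_u$ move toward $u$ and then stay there, and let $\Pi=\{\pi_u:u\in\Delta\}$. On $\Delta$, put

$$V_u(s)=\tfrac M2\big(1+\|s-u\|^2\big).$$

This function is $M$-smooth. A move toward $u$ lowers it by at least $M\rho^2/2=\alpha$. At $u$, its expected decrease is $\zeta M/2=\alpha$. Hence (2) holds.

Draw $u$ uniformly, and couple the run with a run in the system that has no exit. The latter is independent of $u$. So the probability of reaching $\mathcal B$ within $T$ transitions is at most $T\zeta/\ell^n$. Therefore

$$\mathbb E\mathcal N\ge\sum_{T\ge0}\max\{1-T\zeta/\ell^n,0\}\ge\frac{\ell^n}{2\zeta}.$$

The claim follows from $\ell\ge\sqrt{M/(2n\alpha)}$. $\square$

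**Remark 3.** A piecewise constant critic accurate to order $\alpha$ needs on the order of $(M/\alpha)^n$ cells. Theorem 5 halves the dimensional part of this exponent without any continuity of the dynamics. The functions in part (ii) are linear in the $n+2$ features $(1,s,\|s\|^2)$. Thus a linear critic with few parameters can require a cost exponential in the number of parameters, whereas a minimum of $d$ known functions requires a cost nearly linear in $d$.

## 6 Conclusion

This paper has shown that an unknown Lyapunov function can be exploited along a single trajectory, without a model. Under Assumption 1 or 2, the number of unsafe instants is controlled by the isolation number of the critic class. When critics may be composed with planners, the same parameter is necessary for polynomial learning.

The guarantees are statistical. Algorithm 1 enumerates both classes, and Algorithm 2 still enumerates the actors. Ultimate boundedness and near-optimal average cost are obtained by separate learners, and neither enforces a constraint at every instant of the transient.

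Three questions remain open: i) the exact power of $H/\alpha$; ii) an implementation of Algorithm 1 with optimization oracles; iii) a single learner that attains both guarantees with bounds logarithmic in the class sizes.
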